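# On the complexity parameter of gap-free duals of Ramana type for semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pólik and Terlaky represented Ramana's gap-free dual, for matrices of order $n$ and $k$ levels, with complexity parameter $(n+1)k+n$. For $1\le k\le n-1$ we use hyperbolic polynomials to obtain $n(k+1)-k(k-1)/2+1$, which is about half as large when $k=n-1$. For problems with at least $k$ variables, this is optimal to within one among data-independent encodings of facial reduction sequences. For problems with at least $n(n+1)/2$ variables, it is optimal up to a constant factor among all duals of Ramana type over semialgebraic cones.

*Key words:* gap-free duals, Ramana dual, semidefinite optimization, facial reduction, hyperbolicity cones, barrier parameter

## 1. Introduction

Ramana [17] found an explicit dual for semidefinite optimization (SDP) that has no duality gap, and Ramana, Tunçel and Wolkowicz [18] traced it back to the facial reduction of Borwein and Wolkowicz [3]. For matrices of order $n$ and $k$ levels of reduction, its complexity parameter is $2nk+n$. Pólik and Terlaky [16] lowered this to $(n+1)k+n$ with Siegel cones, and asked for the lowest possible value. Exact duals have since been simplified [11, 15], derived from sums of squares [8], and extended to other cones [7, 10, 14], but we know of no smaller published parameter for SDP.

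For $1\le k\le n-1$ and arbitrary real data, we construct a $k$-level dual with parameter $\nu(n,k)+1$, where
$$\nu(n,k)=n(k+1)-\frac{k(k-1)}2 .$$
The gain over [16] is $(k-1)(k+2)/2$. For $k=n-1$, which suffices for every problem, the parameter drops from $n^2+n-1$ to $(n^2+3n)/2$. The idea is that the matrix recording $j$ productive reduction steps has rank at least $j$, so it can be confined to a cone with parameter $n-j+1$.

We also prove two lower bounds for problems with $m$ variables. They concern *duals of Ramana type*, in which the data enter only through linear equations of the kind Ramana used (Definition 2.2).

- If $m\ge k$ and the dual encodes facial reduction sequences, its parameter is at least $\nu(n,k)$. Under a normalization satisfied by the duals of [16, 17] and by ours, the minimum is exactly $\nu(n,k)+1$.
- If $m\ge n(n+1)/2$ and the cone is semialgebraic, the parameter is $\Omega(nk)$, with no facial reduction structure assumed. For $k=o(n)$ it is at least $(1-o(1))\nu(n,k)$.

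Neither bound restricts the size of the dual.

### 1.1. Notations

We write $\mathbb S^n$ and $\mathbb S^n_+$ for the symmetric and the positive semidefinite matrices of order $n$. We put $X\bullet Y=\operatorname{Tr}(X^TY)$ and $u\circ v=(uv^T+vu^T)/2$. Transposition never includes complex conjugation. The orthogonal projection onto a subspace $V$ is $P_V$, and $Y|_V=P_VYP_V$. A cone is *regular* if it is closed, convex, pointed and solid, and $\mathcal K^*$ is the dual cone of $\mathcal K$. Faces are nonempty. A face $\mathcal F$ of a closed convex cone $\mathcal K$ equals $\mathcal K\cap\operatorname{span}\mathcal F$.

## 2. Gap-free duals for SDP

Given $C,A_1,\dots,A_m\in\mathbb S^n$, not necessarily independent, and $b\in\mathbb R^m$, consider
$$\sup\Big\{b^Ty:\ C-\sum_{i=1}^m y_iA_i\succeq0\Big\}.\tag{P}$$
Its Lagrange dual minimizes $C\bullet X$ subject to $A_i\bullet X=b_i$ and $X\succeq 0$. Without a constraint qualification this dual may have a gap or an unattained optimum. The remedy is to enlarge the set of admissible $X$. Throughout,
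$$L=\operatorname{span}\{C,A_1,\dots,A_m\},\qquad L_+=L\cap\mathbb S^n_+ .$$

### 2.1. Strong duality by facial reduction

Following Liu and Pataki [10], we call $Y=(Y_1,\dots,Y_N)$ a *facial reduction sequence* if, for every $S\succeq0$, the first nonzero number among $Y_1\bullet S,\dots,Y_N\bullet S$, if there is one, is positive. Equivalently, starting from $V_0=\{0\}$,
$$\bar Y_j:=Y_j|_{V_{j-1}^\perp}\succeq0,\qquad V_j:=V_{j-1}+\operatorname{range}\bar Y_j .$$
A matrix $S\succeq0$ is orthogonal to $Y_1,\dots,Y_j$ exactly when $SV_j=\{0\}$. It follows that these sequences form a convex cone on which
$$V_j(Y+Y')=V_j(Y)+V_j(Y').\tag{1}$$

The *singularity degree* $\operatorname{sd}(L)$ is the least length $\ell$ of a facial reduction sequence in $L^\perp$ such that $V_\ell$ is the kernel of some matrix in $L_+$. Such a sequence always exists [3, 10]. We need the following form of facial reduction.

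**Lemma 2.1.** *There is a facial reduction sequence in $L^\perp$ of length $\ell\le\min\{\operatorname{sd}(L),m,n-1\}$ with $V_0\subsetneq\dots\subsetneq V_\ell$ and*
$$L_+^*=L^\perp+\{X:\ X|_{V_\ell^\perp}\succeq0\}.\tag{2}$$

*Proof.* If $L_+=\{0\}$, then $L^\perp$ contains a positive definite matrix and $\ell=0$ works. Let $L_+\ne\{0\}$. A sequence defining $\operatorname{sd}(L)$ satisfies (2), because $L$ meets the relative interior of the face $\{S\succeq0:SV_\ell=\{0\}\}$ [20, Cor. 16.4.2]. Take a shortest sequence in $L^\perp$ satisfying (2), and put $L_j=\{S\in L:SV_j=\{0\}\}$. Then
$$L_j^\perp=L^\perp+\{T:\ T|_{V_j^\perp}=0\}.$$

Suppose $L_j=L_{j-1}$. Then every matrix $Y$ is congruent modulo $L^\perp$ to some $Y'$ with $Y'|_{V_{j-1}^\perp}=Y|_{V_j^\perp}$. If $j=\ell$, we may therefore delete $Y_\ell$. If $j<\ell$, we may replace the pair $Y_j,Y_{j+1}$ by $Y_j+Y'_{j+1}$. Both contradict minimality.

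So the $L_j$ decrease strictly and the $V_j$ increase strictly. Since $L_\ell\supseteq L_+\neq\{0\}$, we get $\ell\le m$ and $\ell\le n-1$. ∎

### 2.2. The complexity of the known duals

By a *barrier* we mean a logarithmically homogeneous self-concordant barrier. The *complexity parameter* $\vartheta(\mathcal K)$ of a regular cone is the infimum of the parameters of its barriers. It governs the usual $\mathcal O(\sqrt\vartheta\log(1/\varepsilon))$ iteration bound of interior point methods.

Let $F$ be a barrier for $\mathcal K$ with parameter $\vartheta$. We use the following facts from [13, Ch. 2]. The conjugate of $F$ is a barrier for $\mathcal K^*$ with the same parameter. For $z\in\operatorname{int}\mathcal K$, the vector $g=-\nabla F(z)$ satisfies
$$g\in\mathcal K^*,\qquad\langle g,z\rangle=\vartheta,\qquad \langle g,h\rangle z-h\in\mathcal K\quad(h\in\mathcal K).\tag{3}$$
The last relation holds because the local norm of $h$ is at most $\langle g,h\rangle$ and the Dikin ellipsoid lies in $\mathcal K$.

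**Definition 2.2.** A *dual of Ramana type* is a problem
$$\begin{aligned}\min\ &C\bullet X(\zeta)\\ &A_i\bullet X(\zeta)=b_i, && 1\le i\le m,\\ &C\bullet Y_j(\zeta)=A_i\bullet Y_j(\zeta)=0,&&1\le i\le m,\ 1\le j\le N,\\ &\zeta\in Z:=(\mathcal K\times\mathbb R^f)\cap H.\end{aligned}$$
Here $\mathcal K$ is a regular cone, $H$ is an affine space, and $X,Y_1,\dots,Y_N$ are linear maps into $\mathbb S^n$. These objects and the integers $N,f$ are independent of the entries of $C,A_i,b$. The complexity parameter of the dual is $\vartheta(\mathcal K)$. The dual is

1. *exact of order $k$* if weak duality holds for all data, and the dual attains the value of (P) whenever that value is finite and $\operatorname{sd}(L)\le k$;
2. a *facial reduction dual* if $(Y_1(\zeta),\dots,Y_N(\zeta),X(\zeta))$ is a facial reduction sequence for every $\zeta\in Z$;
3. *normalized* if the $\mathcal K$-component of every $\zeta\in Z$ is nonzero.

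Every facial reduction dual satisfies weak duality: a feasible slack $S$ of (P) is orthogonal to all $Y_j$, so $C\bullet X-b^Ty=S\bullet X\ge0$.

Up to notation, Ramana's dual has $Y_1=U_1$, $Y_{j+1}=U_{j+1}+W_j+W_j^T$ and $X=Y_{k+1}$, with $U_{k+1}\succeq0$ and
$$U_j\succeq W_jW_j^T,\qquad j=1,\dots,k.\tag{4}$$
Each inequality in (4) contributes $2n$ to the parameter as a Schur complement, and $n+1$ as a Siegel cone constraint [16]. Both versions are normalized facial reduction duals, exact of order $k$.

## 3. A different look at the Siegel cone

We replace (4) by a stronger constraint with a smaller parameter. In this section $1\le k\le n-1$.

### 3.1. Hyperbolicity cones

A homogeneous real polynomial $p$ is *hyperbolic* in direction $e$ if $p(e)>0$ and $s\mapsto p(x+se)$ has only real roots for every real $x$. Its *hyperbolicity cone* is the closure of the component of $\{p\ne0\}$ containing $e$. This cone is convex [4]. If it is pointed, $-\ln p$ is a barrier for it with parameter $\deg p$ [5].

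Let $\sigma_d(S)$ be the $d$th elementary symmetric function of the eigenvalues of $S\in\mathbb S^n$. It is hyperbolic in direction $I$, and its hyperbolicity cones $\Lambda_d$ are the derivative relaxations studied by Renegar [19]:
$$\mathbb S^n_+=\Lambda_n\subseteq\Lambda_{n-1}\subseteq\dots\subseteq\Lambda_2 .$$
They are regular, since $\Lambda_2$ is a Lorentz cone. Put $G_d=\nabla\sigma_d/\sigma_d$. By (3), $G_d(S)\in\Lambda_d^*\subseteq\mathbb S^n_+$ for $S\in\operatorname{int}\Lambda_d$.

**Lemma 3.1.** *If $2\le d\le n$ and $\dim V\ge n-d+1$, then $P_V\in\Lambda_d^*$.*

*Proof.* If $\dim V=n-d+1$, then $I-P_V$ has rank $d-1$, and a computation in its eigenbasis gives $\nabla\sigma_d(I-P_V)=P_V$. By continuity, $\nabla\sigma_d$ maps $\Lambda_d$ into $\Lambda_d^*$. A projection of larger rank is a positive combination of projections of rank $n-d+1$. ∎

### 3.2. A hyperbolic counterpart of the Siegel cone

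Let $d_j=n-j+1$ for $j=1,\dots,k$. For $S_j\in\mathbb S^n$, $R_j\in\mathbb R^{n\times2n}$ and $\tau\in\mathbb R$, put
$$\phi(S,R)=\sum_{j=1}^kG_{d_j}(S_j)\bullet R_jR_j^T,\qquad p(S,R,\tau)=\big(\tau-\phi(S,R)\big)\prod_{j=1}^k\sigma_{d_j}(S_j).$$
The denominators cancel, so $p$ is a homogeneous polynomial of degree $1+\sum_jd_j$.

**Definition 3.2.** Let $\Gamma$ be the closure of
$$\Omega=\{(S,R,\tau):\ S_j\in\operatorname{int}\Lambda_{d_j}\text{ for all }j,\ \ \tau>\phi(S,R)\}.$$
Let $\mathcal K_{n,k}$ be its dual cone, in variables $(U,W,t)$, under the pairing $\sum_j(U_j\bullet S_j+2W_j\bullet R_j)+t\tau$.

Since $G_n(S)=S^{-1}$, the case $k=1$ gives a Siegel cone of the kind used in [16].

**Theorem 3.3.** *The cone $\mathcal K_{n,k}$ has the following properties.*

1. *If $(U,W,1)\in\mathcal K_{n,k}$, then $U_j\succeq W_jW_j^T$ for all $j$.*
2. *If $U_j\in\Lambda_{d_j}^*$, $W_j=U_j^{1/2}M_j$ and $\|M_j\|_F^2\le t$ for all $j$, then $(U,W,t)\in\mathcal K_{n,k}$.*
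3. *It is regular, and $-\ln p$ is a barrier for its dual cone $\Gamma$. Hence $\vartheta(\mathcal K_{n,k})\le1+\sum_jd_j$.*

*Proof.* 1. Fix $j$, $x\in\mathbb R^n$, $y\in\mathbb R^{2n}$ and $\delta>0$. The function $s\mapsto\sigma_d(\delta I+sxx^T)$ is affine and nondecreasing, and it is positive at $0$. Its logarithmic derivative at $s=1$ is therefore at most one:
$$G_d(\delta I+xx^T)\bullet xx^T\le1 .$$
Thus $\Omega$ contains the point with $S_j=\delta I+xx^T$, $R_j=xy^T$, $\tau=\|y\|^2+\delta$, and $S_i=\delta I$, $R_i=0$ for $i\ne j$. Letting $\delta\to0$ gives $x^TU_jx+2x^TW_jy+\|y\|^2\ge0$. Now take $y=-W_j^Tx$.

2. Let $(S,R,\tau)\in\Omega$ and $\phi_j=G_{d_j}(S_j)\bullet R_jR_j^T$. By (3), $\phi_jS_j-R_jR_j^T\in\Lambda_{d_j}$. Pairing with $U_j$ gives $\|U_j^{1/2}R_j\|_F^2\le\phi_j\,(U_j\bullet S_j)$. Therefore
$$2|W_j\bullet R_j|\le2\sqrt{t\phi_j\,(U_j\bullet S_j)}\le U_j\bullet S_j+t\phi_j .$$
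The pairing of $(U,W,t)$ with $(S,R,\tau)$ is thus at least $t(\tau-\phi)\ge0$.

3. The interior of $\Lambda_{d_j}^*$ is nonempty and consists of positive definite matrices, so part 2 shows that $\mathcal K_{n,k}$ is solid. It is pointed because $\Omega$ is open and nonempty.

We show that $p$ is hyperbolic in direction $e=((I,\dots,I),0,1)$, by a half-plane argument familiar from the theory of stable polynomials [9]. Let $\lambda_1,\dots,\lambda_n$ have positive imaginary parts. Their elementary symmetric function $\sigma_d(\lambda)$ is nonzero, by the Gauss–Lucas theorem applied to the $(n-d)$th derivative of $\prod_i(x+\lambda_i)$ at $x=0$. Since $\sigma_d$ is affine in $\lambda_i$, the ratio $\partial_i\sigma_d/\sigma_d$ is either zero or $1/(\lambda_i-\mu)$ with $\operatorname{Im}\mu\le0$. Its imaginary part is thus nonpositive.

Diagonalizing a real matrix $S$, we obtain $\operatorname{Im}G_d(S+sI)\preceq0$ whenever $\operatorname{Im}s>0$. At $(S,R,\tau)+se$, the first factor of $p$ then has imaginary part at least $\operatorname{Im}s$, and the other factors are nonzero. So $p$ is hyperbolic.

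The set $\Omega$ is open and connected, and contains $e$. On $\Omega$ we have $0<p\le\tau\prod_j\sigma_{d_j}(S_j)$. At a boundary point of $\Omega$, either some $\sigma_{d_j}(S_j)$ vanishes or $\tau=\phi$, so $p=0$ there. Hence $\Gamma$ is the hyperbolicity cone of $p$. It is pointed because its dual is solid. ∎

### 3.3. The complexity of the improved dual

Write $W_j=(W_j',W_j'')$ with two square blocks. The new dual is
$$\begin{aligned}\min\ &C\bullet X\\ &A_i\bullet X=b_i,&&1\le i\le m,\\ &C\bullet Y_j=A_i\bullet Y_j=0,&&1\le i\le m,\ 1\le j\le k,\\ &Y_1=U_1,\quad Y_{j+1}=U_{j+1}+W_j'+W_j'^T,&&1\le j<k,\\ &X=U_0+\textstyle\sum_{j=1}^k(W_j''+W_j''^T),\\ &U_0\in\mathbb S^n_+,\quad(U,W,1)\in\mathcal K_{n,k}.\end{aligned}\tag{D$_k$}$$
The blocks $W_j''$ connect every level directly to $X$, so that a short reduction can leave the later levels zero.

**Theorem 3.4.** *Let $1\le k\le n-1$. Then $(\mathrm D_k)$ is a normalized facial reduction dual with complexity parameter at most $\nu(n,k)+1$. If $k\ge\min\{\operatorname{sd}(L),m,n-1\}$, the following hold.*

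1. *If the value of* (P) *is finite, then $(\mathrm D_k)$ has the same value and attains it.*
2. (P) *is infeasible if and only if the constraints of $(\mathrm D_k)$, with $b$ replaced by $0$, have a solution with $C\bullet X=-1$.*

*Proof.* The parameter is at most $n+1+\sum_{j=1}^k(n-j+1)=\nu(n,k)+1$, and the equation $t=1$ makes the dual normalized.

Let $S\succeq0$ be orthogonal to $Y_1,\dots,Y_j$. Theorem 3.3(1) and induction give $SU_i=0$ and $SW_i=0$ for $i\le j$. The product of $S$ with the next term of $(Y_1,\dots,Y_k,X)$ is then $S\bullet U_{j+1}\geq0$, or $S\bullet U_0\ge0$ if $j=k$. So $(\mathrm D_k)$ is a facial reduction dual. This gives weak duality and the "if" part of assertion 2.

Take a sequence $\hat Y_1,\dots,\hat Y_\ell$ from Lemma 2.1, with compressions $\bar Y_j$. Here $\ell\le k$. We show that every $X$ with $X|_{V_\ell^\perp}\succeq0$ extends to a solution of all constraints other than $A_i\bullet X=b_i$. Put
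$$U_0=X|_{V_\ell^\perp},\qquad\hat U_j=\bar Y_j+\operatorname{Tr}(\bar Y_j)P_{V_{j-1}} .$$
A spectral decomposition $\bar Y_j=\sum_r\mu_ru_ru_r^T$ with $\mu_r>0$ gives
$$\hat U_j=\sum_r\mu_r(P_{V_{j-1}}+u_ru_r^T).$$
The matrices in parentheses are projections of rank at least $j$. By Lemma 3.1, $\hat U_j\in\Lambda_{d_j}^*$, and the range of $\hat U_j$ is $V_j$.

A symmetric matrix $T$ with $T|_{V^\perp}=0$ equals $W+W^T$ for $W=P_VT(I-P_V/2)$. Hence there are matrices $\hat W_j$ with range in $V_j$ such that
$$\hat Y_{j+1}=\hat U_{j+1}+\hat W_j+\hat W_j^T\quad(1\le j<\ell),\qquad X=U_0+\hat W_\ell+\hat W_\ell^T.$$
For $1\le j\le\ell$ set $Y_j=\alpha_j\hat Y_j$ and $U_j=\alpha_j\hat U_j$, with $W_j=(\alpha_{j+1}\hat W_j,0)$ if $j<\ell$ and $W_j=(0,\hat W_j)$ if $j=\ell$. Set all later levels to zero. As in [14, 17], choose $\alpha_\ell,\dots,\alpha_1$ sufficiently large, in this order. Theorem 3.3(2) then gives $(U,W,1)\in\mathcal K_{n,k}$.

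By (2), it remains to find $X\in L_+^*$ with the required values of $C\bullet X$ and $A_i\bullet X$. Write $S(\tau,y)=\tau C-\sum_i y_iA_i$. A linear function of $(\tau,y)$ that is nonnegative whenever $S(\tau,y)\succeq0$ vanishes whenever $S(\tau,y)=0$. It therefore equals $X\bullet S(\tau,y)$ for some $X\in L_+^*$.

If (P) is infeasible, $-\tau$ is such a function, which proves assertion 2. If (P) has finite value $p^*$, then $\tau p^*-b^Ty$ is such a function. This is clear for $\tau>0$. For $\tau\le0$ and feasible $y^0$, the point $y+(1-\tau)y^0$ is feasible, and letting $b^Ty^0\to p^*$ gives $b^Ty\le\tau p^*$. This proves assertion 1. ∎

## 4. Lower bounds on the complexity

### 4.1. Faces and the complexity parameter

For a closed convex cone $\mathcal K$, let $\beta(\mathcal K)$ be the supremum of the integers $r\ge0$ with the following property: for every $\eta>1$ there are $h_1,\dots,h_r\in\mathcal K$ with
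$$h_1+\dots+h_r-\eta h_i\notin\mathcal K,\qquad i=1,\dots,r.\tag{5}$$
The first part of the next lemma is a form of Nesterov's bound [12, Thm. 4.3.1]; see also [6]. Limits of sets are in the Painlevé–Kuratowski sense.

**Lemma 4.1.**

1. *If $\mathcal K$ is regular, then $\beta(\mathcal K)\le\vartheta(\mathcal K)$.*
2. *If $\mathcal F\ne\mathcal K$ is a face, then $\beta(\mathcal K)\ge\beta(\mathcal F)+1$. In particular, a chain of faces has at most $\beta(\mathcal K)$ strict inclusions.*
3. *If $\mathcal K'$ is a limit of preimages of $\mathcal K$ under linear maps, then $\beta(\mathcal K')\le\beta(\mathcal K)$.*

*Proof.* 1. Given (5), choose $h_0\in\operatorname{int}\mathcal K$ so small that $z=h_0+\dots+h_r$ satisfies $z-\eta h_i\notin\mathcal K$ for all $i\geq1$. For any barrier, (3) forces $\langle g,h_i\rangle>1/\eta$. Hence $\vartheta=\langle g,z\rangle\ge r/\eta$. Let $\eta\to1$.

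2. Suppose (5) holds for $\mathcal F$. The excluded points lie in $\operatorname{span}\mathcal F$, so they are outside $\mathcal K$. Append $h_{r+1}=\delta u$, with $u\in\mathcal K\setminus\mathcal F$ and small $\delta>0$. The first $r$ conditions persist because $\mathcal K$ is closed. Failure of the last would put $u$ in the face $\mathcal F$.

3. Approximate a configuration (5) for $\mathcal K'$ by points of the preimages. These points eventually satisfy (5) for the preimages, since otherwise an excluded point would belong to $\mathcal K'$. Their images satisfy (5) for $\mathcal K$. ∎

### 4.2. The complexity of facial reduction duals

Colouring arguments and chains of faces were used by Averkov [1] and Saunderson [22] to rule out certain conic representations. Here they determine the parameter.

**Theorem 4.2.** *Let $1\le k\le\min\{m,n-1\}$. Every facial reduction dual that is exact of order $k$ has complexity parameter at least $\nu(n,k)$. If it is normalized, its parameter is at least $\nu(n,k)+1$, and $(\mathrm D_k)$ attains this bound.*

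*Proof.* For $\zeta\in Z$, let $V_1(\zeta),\dots,V_{N+1}(\zeta)$ be the subspaces of its facial reduction sequence. We will construct $\zeta_0,\dots,\zeta_{\nu(n,k)}\in Z$ such that, for each $i\geq1$,
$$V_l(\zeta_i)\not\subseteq V_l(\zeta_0)+\dots+V_l(\zeta_{i-1})\quad\text{for some }l.\tag{6}$$

This suffices. Let $z_i$ be the $\mathcal K$-component of $\zeta_i$, and suppose it lies in the smallest face containing $z_0,\dots,z_{i-1}$. Let $\bar\zeta$ be the mean of $\zeta_0,\dots,\zeta_{i-1}$. Then $\zeta'=\bar\zeta+\delta(\bar\zeta-\zeta_i)\in Z$ for small $\delta>0$. Applying (1) to $(1+\delta)\bar\zeta=\zeta'+\delta\zeta_i$ contradicts (6). We thus obtain a chain of faces with $\nu(n,k)$ strict inclusions. If the dual is normalized, the face $\{0\}$ extends the chain. Lemma 4.1 gives both bounds.

In the instances below, unspecified data are zero.

*Instances with $C=I$.* All $Y_j$ vanish, since the first nonzero one would be positive semidefinite with trace zero. So $X\succeq0$. With no further data, an optimal point $\zeta_0$ has $X=0$. With $A_1=uu^T$, $\|u\|=1$ and $b_1=1$, an optimal point has $\operatorname{Tr}X=u^TXu=1$, so $X=uu^T$. Letting $u$ run through an orthonormal basis gives $\zeta_1,\dots,\zeta_n$, which satisfy (6) with $l=N+1$.

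*Instances with a forced chain.* These are variants of the standard examples of large singularity degree; compare [23]. Let $v_1,\dots,v_i$ be orthonormal, $1\le i\le k$, and put $E_r=\operatorname{span}\{v_1,\dots,v_r\}$. Choose a unit vector $u\perp E_i$ and set
$$C=P_{E_i^\perp},\qquad A_r=v_{r+1}v_{r+1}^T+v_r\circ u\ \ (r<i),\qquad A_i=v_i\circ u,\qquad b_i=1 .$$
Feasibility forces $y_1=\dots=y_i=0$ successively, so the value is $0$. The matrix $v_1v_1^T$, followed by $v_{r+1}v_{r+1}^T-2v_r\circ u$ for $1\le r<i$, shows that $\operatorname{sd}(L)\le i$. Fix an optimal dual point $\zeta[v_1,\dots,v_i]$.

Suppose that $0\le r\le i$, $Y|_{E_r^\perp}\succeq0$ and $C\bullet Y=0$. The range of $Y|_{E_r^\perp}$ then lies in $\operatorname{span}\{v_{r+1},\dots,v_i\}$, and $v_s^TYu=0$ for $r<s\le i$. For $r<i$ this has two consequences.

- We have $A_i\bullet Y=0$, so $Y$ cannot be the optimal matrix $X$.
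- If $Y\in L^\perp$, then $v_{s+1}^TYv_{s+1}=0$ for $r<s<i$. So $Y|_{E_r^\perp}$ is a multiple of $v_{r+1}v_{r+1}^T$.

Hence the subspaces $V_0,\dots,V_N$ of $\zeta[v_1,\dots,v_i]$ run through all of $E_0,\dots,E_i$, possibly with repetitions.

For an orthonormal frame $v=(v_1,\dots,v_k)$, let $\zeta(v)$ be the mean of the $k$ points $\zeta[v_1,\dots,v_i]$. By (1), its subspaces $V_0,\dots,V_N$ run through all of $E_0,\dots,E_k$. Colour $v$ by $(l_1,\dots,l_k)$, where $l_j$ is the first index with $V_{l_j}(\zeta(v))=E_j$. There are finitely many colours.

Colour shorter frames recursively. Give $(v_1,\dots,v_{j-1})$ a colour for which the last vectors of its one-step extensions of that colour span $E_{j-1}^\perp$. Such a colour exists, because a real vector space is not a finite union of proper subspaces. Call a $k$-frame *good* if all its initial segments, including itself, have the colour $(l_1,\dots,l_k)$ of the empty frame.

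Fix a good frame $v$, with spans $E_j$. Append the $k$ points $\zeta[v_1],\dots,\zeta[v_1,\dots,v_k]$ to our list. They satisfy (6) with $l=N$.

Now perform rounds $j=k,k-1,\dots,1$. In round $j$, choose $n-j$ good frames $v'$ that begin with $v_1,\dots,v_{j-1}$ and whose $j$th vectors complete $v_j$ to a basis of $E_{j-1}^\perp$. Append the points $\zeta(v')$. All frames from earlier rounds begin with $v_1,\dots,v_j$, so before round $j$ the sum of the spaces $V_{l_j}$ is $E_j$. Each new point enlarges this sum, as (6) requires.

The number of points after $\zeta_0$ is $n+k+\sum_{j=1}^k(n-j)=\nu(n,k)$. ∎

### 4.3. Beyond facial reduction sequences

A dual of Ramana type might satisfy weak duality for some other reason, and then the subspaces $V_l(\zeta)$ are unavailable. We instead find chains of faces in limits of sections of its cone.

We use two standard results. First, a semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map on an open set is analytic on a dense open subset [2]. Second, every sequence of closed convex cones in $\mathbb R^d$ has a convergent subsequence, whose members eventually contain any given compact subset of the interior of the limit [21, Prop. 4.15, Thm. 4.18].

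**Theorem 4.3.** *Let $m\ge n(n+1)/2$, $0\le k\le n-1$ and $\kappa=k+1$. If a dual of Ramana type over a semialgebraic cone $\mathcal K$ is exact of order $k$, then*
$$\vartheta(\mathcal K)\ge\kappa\big(n-3\sqrt{\kappa n}\big).$$
*If $n\ge36$, then also $\vartheta(\mathcal K)\ge\kappa n/144$.*

*Proof.* Exactness of order $k$ implies exactness of every smaller order. The second bound thus follows from the first, applied with $\min\{\kappa,\lfloor n/36\rfloor\}\ge\kappa/72$ in place of $\kappa$.

For the first bound we may assume $9\kappa<n$ and $\beta(\mathcal K)\le\kappa n$. Put
$$\rho=\lceil2\sqrt{\kappa n}\,\rceil,\qquad s=n-2\kappa-\rho+1\ge n-3\sqrt{\kappa n}>0 .$$
We prove that $\beta(\mathcal K)\ge\kappa s$.

*Step 1: an analytic family of dual solutions.* Weak duality for the data $C=S\succeq0$, $A_i=0$, $b=0$ says that
$$\zeta\in Z,\quad S\bullet Y_1(\zeta)=\dots=S\bullet Y_N(\zeta)=0\quad\Longrightarrow\quad S\bullet X(\zeta)\ge0.\tag{7}$$

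For linearly independent $v_1,\dots,v_\kappa,e_1,\dots,e_\kappa\in\mathbb R^n$ and numbers $w_{jl}>0$, define
$$B_l=v_lv_l^T+\sum_{j<l}w_{jl}\,v_j\circ e_j,\qquad l=1,\dots,\kappa .$$
This is a facial reduction sequence with $V_l=\operatorname{span}\{v_1,\dots,v_l\}$. Let $C=0$, let the $A_i$ span $\{B_1,\dots,B_k\}^\perp$, and put $b_i=A_i\bullet B_\kappa$. The value of (P) is $0$, and $\operatorname{sd}(L)\le k$ because $P_{V_k^\perp}\in L$. So some $\zeta\in Z$ satisfies
$$Y_1(\zeta),\ \dots,\ Y_N(\zeta),\ X(\zeta)-B_\kappa\in\operatorname{span}\{B_1,\dots,B_k\}.\tag{8}$$

Select $\zeta$ semialgebraically, and fix a parameter point near which the selection is analytic. Congruence preserves (7) and (8), so we may assume that the $2\kappa$ vectors are orthonormal at this point. Freeze the $e_l$, let $D=\{e_1,\dots,e_\kappa\}^\perp$, and restrict to
$$v_l=x_l-\varepsilon_le_l,\qquad x_l\in D .$$
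Group the parameters as $q_l=(x_l,\varepsilon_l,w_{1l},\dots,w_{l-1,l})$. The fixed point is $q^0$, with all $\varepsilon_l^0=0$.

The map $\zeta(q)$ extends holomorphically to a polydisc about $q^0$. Take it small enough that $B_1,\dots,B_k$ stay independent and all $w_{jl}$ have positive real part. The conditions (8) are then expressed by the vanishing of minors, so they persist for complex $q$, with complex spans. Similarly, $\operatorname{Re}\zeta(q)\in H$. Let $z(q)$ be the component of $\zeta(q)$ corresponding to $\mathcal K$.

For $j=1,\dots,\kappa+1$ we construct a closed convex cone $\mathcal K_j$, a linear map $\pi_j$ with $\pi_j\mathcal K_j\subseteq\mathcal K$, and a holomorphic map $z_j$ on a polydisc about $(q_j^0,\dots,q_\kappa^0)$. The map $z_j$ sends real points into $\mathcal K_j$ and satisfies
$$\pi_jz_j(q_j,\dots,q_\kappa)=z(q_1^0,\dots,q_{j-1}^0,q_j,\dots,q_\kappa).$$
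Start with $\mathcal K_1=\mathcal K$, $\pi_1=\mathrm{id}$ and $z_1=z$. It suffices to pass from $j$ to $j+1$ in such a way that
$$\beta(\mathcal K_{j+1})\le\beta(\mathcal K_j)-s.\tag{9}$$

*Step 2: a limit cone.* Write $\varepsilon=\varepsilon_j$, and let $\xi$ denote the other arguments of $z_j$. Let $d$ be the rank of the family $\{z_j(\xi,\cdot):\xi\text{ real}\}$ over the field of meromorphic germs at $\varepsilon=0$. Among all $d\times d$ minors of all matrices
$$T_\varepsilon=\big(z_j(\xi^1,\varepsilon),\dots,z_j(\xi^d,\varepsilon)\big),\qquad\xi^1,\dots,\xi^d\text{ real},$$
choose one with the least order of vanishing at $\varepsilon=0$, and fix its matrix $T_\varepsilon$. Cramer's rule gives
$$z_j(\xi,\varepsilon)=T_\varepsilon\,c(\xi,\varepsilon).$$
Each numerator vanishes at $\varepsilon=0$ to at least the order of the denominator. This holds for real $\xi$ by our choice, and for complex $\xi$ by the identity theorem. So $c$ is holomorphic for small $|\varepsilon|$, and it is real at real points. Moreover, $c(\xi^i,\varepsilon)$ is the $i$th unit vector of $\mathbb R^d$.

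Along some sequence $\varepsilon\downarrow0$, the cones $T_\varepsilon^{-1}(\mathcal K_j)$ converge to a closed convex cone $\mathcal K'$. It contains $c(\xi,0)$ for all real $\xi$. These points span $\mathbb R^d$, so $\mathcal K'$ is solid and no smaller face contains them all. Also $T_0\mathcal K'\subseteq\mathcal K_j$, and Lemma 4.1 gives $\beta(\mathcal K')\le\beta(\mathcal K_j)\le\kappa n$.

*Step 3: a chain of faces.* For a real tuple $a=(q_j,\dots,q_l)$ with $\varepsilon_j=0$, let $\mathcal F(a)$ be the smallest face of $\mathcal K'$ containing $c(\xi,0)$ for all real $\xi$ that extend $a$. We choose values $a_1=q_j^0,a_2,\dots$ of $q_j$, and let $\mathcal F_t$ be the smallest face containing $\mathcal F(a_1),\dots,\mathcal F(a_t)$.

If $t<s$ and $\mathcal F_t\ne\mathcal K'$, the values $a$ with $\mathcal F(a)\not\subseteq\mathcal F_t$ form a nonempty open set. Choose $a_{t+1}$ in it so that the $x$-components of $a_1,\dots,a_{t+1}$, together with the $x_l^0$ for $l\ne j$, are linearly independent. This is possible because $s+\kappa-1\le\dim D$.

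Steps 4 and 5 show that $\mathcal F_t\ne\mathcal K'$ for $t\le s$. Granting this, we have $\mathcal F_1\subsetneq\dots\subsetneq\mathcal F_s\subsetneq\mathcal K'$. Then (9) holds with $\mathcal K_{j+1}=\mathcal F_1$. We take $\pi_{j+1}=\pi_jT_0$, and let $z_{j+1}$ be the restriction of $c$ to $q_j=q_j^0$.

*Step 4: special generators of $\mathcal F_t$.* Fix $t\le s$. Let $D'$ be the orthogonal complement in $D$ of $x_1^0,\dots,x_{j-1}^0$ and the $x$-components of $a_1,\dots,a_t$. Then $\dim D'\ge\rho$, so the space $\mathbb S(D')$ of symmetric matrices with range in $D'$ has dimension at least $2\kappa n$.

Put $\gamma_l=1$ for $l\le k$ and $\gamma_\kappa=2$. We claim that there are a positive semidefinite $Q$ with range $D'$ and a finite set $\Xi$ of real parameters with the following properties:

- every $\xi\in\Xi$ extends one of $a_1,\dots,a_t$ and satisfies
$$w_{jl}=\gamma_l\,x_l^TQx_l\qquad(l>j);\tag{10}$$
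- the smallest face containing the points $c(\xi,0)$, $\xi\in\Xi$, is $\mathcal F_t$.

The projections of $x_{j+1}^0,\dots,x_\kappa^0$ onto $D'$ are independent. So some positive semidefinite $Q_0$ with range $D'$ satisfies (10) at $q^0$. Draw $Q$ uniformly from a small neighbourhood of $Q_0$ in $\mathbb S(D')$.

Below each $a_i$, grow a tree with levels $j+1,\dots,\kappa$ in which every inner node has $\kappa n$ children. Label each node on level $l$ by a value of $q_l$. All coordinates except $w_{jl}$ are drawn independently and uniformly near their values at $q^0$, and $w_{jl}$ is set by (10). For small neighbourhoods the labels stay in the polydisc. Let $\Xi$ consist of the label sequences from the roots to the leaves.

Consider an inner node with label sequence $a$. We show that, with probability one, the faces $\mathcal F(a,q_l)$ of its children generate $\mathcal F(a)$. Induction from the leaves then proves the claim.

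First fix $a$. If $\mathcal F\subsetneq\mathcal F(a)$ is a face, some linear function vanishing on $\mathcal F$ is nonzero at a point $c(\xi,0)$ with $\xi$ extending $a$. Varying only $q_l$ in this $\xi$ gives a nonzero analytic function. Hence $\{q_l:\mathcal F(a,q_l)\subseteq\mathcal F\}$ is a Lebesgue null set. Outside a null set of choices, each successive child therefore enlarges the generated face until it equals $\mathcal F(a)$. By Lemma 4.1, $\kappa n$ children suffice.

By Fubini's theorem, the pairs consisting of $a$ and a non-generating tuple of children form a null set. This set is Borel: each $\mathcal F(\cdot)$ is generated using a fixed countable dense set of extensions, and $x\in\mathcal K'$ lies in the smallest face containing $y$ exactly when $ry-x\in\mathcal K'$ for some positive integer $r$.

It remains to see that the random labels on the path to our node, together with those of its children, have an absolutely continuous joint distribution. There are at most $\kappa+\kappa n\le\dim\mathbb S(D')$ of them. Their matrices $(xx^T)|_{D'}$ are almost surely linearly independent, since a proper subspace of $\mathbb S(D')$ contains $(xx^T)|_{D'}$ only for $x$ in a quadric. Conditionally on the independently drawn coordinates, the values (10) are thus the image of $Q$ under a surjective linear map. This gives absolute continuity and proves the claim.

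*Step 5: a violation of weak duality.* Suppose $\mathcal F_t=\mathcal K'$. Then the mean of the points $c(\xi,0)$, $\xi\in\Xi$, is interior to $\mathcal K'$. Choose $g\in D'$ with $g^TQg=\gamma_j$. Obtain $\xi_\varepsilon$ from $\xi$ by replacing $x_j$ with the complex vector $x_j+\mathrm i\sqrt\varepsilon\,g$.

The mean of $\operatorname{Re}c(\xi_\varepsilon,\varepsilon)$ tends to that interior point. It therefore lies in $T_\varepsilon^{-1}(\mathcal K_j)$ for small $\varepsilon$ in our sequence. Let $\bar\zeta$ be the mean of $\operatorname{Re}\zeta$ over the parameters $(\xi_\varepsilon,\varepsilon)$, completed by $q_l=q_l^0$ for $l<j$. Applying $\pi_jT_\varepsilon$ shows that its cone component lies in $\mathcal K$. Hence $\bar\zeta\in Z$.

Now put $S=e_je_j^T+\varepsilon Q\succeq0$. We have $Se_l=0$ for $l\ne j$, $Qx_l^0=0$ for $l<j$, and $Qx_j=0$ for every $\xi\in\Xi$. At each of the complex parameters above, (10) gives
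$$S\bullet B_l=\begin{cases}0,&l<j,\\ \varepsilon^2(1-\gamma_j),&l=j,\\ \varepsilon(1-\gamma_l)\,x_l^TQx_l,&l>j.\end{cases}$$
This is zero for $l\le k$ and negative for $l=\kappa$. By (8), $S$ is orthogonal to every $Y_r(\bar\zeta)$, while $S\bullet X(\bar\zeta)<0$. This contradicts (7). ∎

## 5. Conclusions

For $1\le k\le\min\{m,n-1\}$, the least complexity parameter of a normalized facial reduction dual that is exact of order $k$ is
$$n(k+1)-\frac{k(k-1)}2+1 .$$
Dropping the normalization can save at most one. For $m\ge n(n+1)/2$, other duals of Ramana type over semialgebraic cones can save at most a constant factor, and only lower-order terms when $k=o(n)$. The best constant in this larger class remains open when $k$ is proportional to $n$. Our lower bounds do not cover duals that use the data in other ways, such as through a data-dependent cone.

The explicit barrier $-\ln p$ belongs to the dual cone of $\mathcal K_{n,k}$, and the barrier for $\mathcal K_{n,k}$ itself is its conjugate. The polynomial $p$ can be evaluated in polynomially many arithmetic operations, because each $\sigma_d$ is, up to sign, a coefficient of a characteristic polynomial. Like Ramana's dual, $(\mathrm D_k)$ need not be strictly feasible, so our results concern the complexity parameter and do not give a running time for solving (P) exactly.
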